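# Equivalence of linear causal models with a latent confounder: beyond Markov equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract** An identification formula is only as credible as the graph it comes from, so one needs to know which other graphs impose the same equality constraints on the observable covariance matrix. We solve this equivalence problem for Gaussian directed acyclic graph models with one latent variable in any position, and more generally with any number of latent variables no two of which are adjacent or share a child. Neither identifiability nor the presence of pure indicators is assumed. For graphs with a common ordering of the observable variables, we give a necessary and sufficient combinatorial rule that can be checked in polynomial time. For arbitrary orderings, we give a randomized polynomial-time test, in which one of the two models may be any linear structural equation model. As an application, we show that a design with two proxies of each kind has an identification formula valid in every equivalent graph with the same ordering. The classical instrumental variable formula lacks this property, however many instruments are used.

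**Keywords** Algebraic equivalence · Causal effect · Confounder · Directed acyclic graph · Latent variable · Structural equation model

**Mathematics Subject Classification** Primary 62H22; Secondary 62R01

## 1 Introduction

When a confounder is not measured, a causal effect can be recovered only by assuming that certain arrows are absent from the graph. Different assumptions lead to different formulas, and so to different numbers from the same data. It therefore matters which graphs the data can tell apart.

Stanghellini and Pakpahan (2015), building on Stanghellini and Wermuth (2005) and Kuroki and Pearl (2014), give two alternatives to the instrumental variable (IV) formula for a directed acyclic graph (DAG) with one latent variable. They transfer these formulas to other graphs by Markov equivalence, and leave the choice between them to subject matter knowledge. Markov equivalence, however, compares joint distributions that include the latent variable. Graphs with different skeletons may become equivalent once that variable is marginalized.

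Without latent variables, equivalence is settled by the skeleton and the V-structures (Frydenberg 1990; Verma and Pearl 1991). With latent variables, Ali et al. (2009) characterize the graphs that imply the same observable conditional independences. Gaussian models also impose vanishing minors (Sullivant et al. 2010) and more complicated constraints (Drton et al. 2020). Agreement of all polynomial constraints is called algebraic equivalence (van Ommen and Mooij 2017). Under a faithfulness assumption, it is what score-based model search recovers (Ng et al. 2024).

The closest earlier result is due to van Ommen (2024), who decides algebraic equivalence of bow-free acyclic path diagrams in randomized polynomial time; see also Nowzohour et al. (2017). That method recovers the parameters as rational functions of the covariance matrix. A confounded arrow is a bow, and with one latent variable the parametrization can be several-to-one or infinite-to-one (Leung et al. 2016). Dai et al. (2026) characterize equivalence with arbitrary latent variables, but for non-Gaussian errors. To our knowledge, no complete rule or efficient test has been given for Gaussian DAGs with even one unrestricted latent variable.

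We provide both, without solving for the parameters or writing down the constraints. The idea is to study the normal vectors of the model in the coordinates given by a series of univariate regressions. The formula we obtain for them is a variant of the Horn uniformization of discriminants (Kapranov 1991; Gelfand et al. 1994). Our use of its linear factors as an invariant parallels the minimal Horn matrices of Duarte et al. (2021).

Sections 2 and 3 introduce the models and the notion of equivalence. Section 4 defines the signature of a graph. The main results are in Sects. 5 and 6, and Sect. 7 applies them to the confounding problem. Section 8 concludes. Proofs are in the appendices.

## 2 Directed acyclic graph models with latent variables

Let $G$ be a DAG with $n$ observable nodes and some latent nodes. Its model is

$$X_v=\sum_{a\in pa(v)}\alpha_{va}X_a+e_v,$$

with free real coefficients and independent centered Gaussian errors with free positive variances. We write $\Sigma$ for the covariance matrix of the observable variables.

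**Definition 1** (*Singly confounded DAG*) A DAG is singly confounded if no two latent nodes are adjacent or have a common child.

Every DAG with at most one latent node is singly confounded. Latent nodes may have observable parents, and the arrows among observable nodes are unrestricted.

An ordering $1,\dots,n$ of the observable nodes is *compatible* with $G$ if ancestors precede descendants. Given an ordering, regress each $X_c$ on all its predecessors, with coefficients $\beta_{ca}$ and residual variance $\sigma_c^2$. Define the upper triangular matrix $b$ by

$$b_{cc}=1/\sigma_c,\qquad b_{ac}=-\beta_{ca}/\sigma_c\quad(a<c).$$

Then $\sum_a b_{ac}X_a$ is the standardized residual of $X_c$, and $\Sigma^{-1}=bb^T$.

## 3 Markov equivalent and algebraically equivalent models

**Definition 2** (*Equivalence*) Two models for the same observable variables are (algebraically) equivalent if the same polynomials in the entries of $\Sigma$ vanish on both, that is, if their sets of covariance matrices have the same Zariski closure.

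For DAGs without latent nodes, this is Markov equivalence. Models with the same observable distributions are equivalent. If two models are not equivalent, then in at least one of them almost every parameter value gives a covariance matrix that the other cannot produce. Equivalent models may still differ by inequality constraints.

The Zariski closure of a linear structural equation model is irreducible, because the model has a rational parametrization. We call its dimension the dimension of the model. A property is *generic* if it holds outside a proper algebraic subset.

## 4 The signature of a graph

Fix a singly confounded DAG and a compatible ordering. A *cell* is a pair $(a,c)$ of observable nodes, in row $a$ and column $c$. It is *open* if $a=c$ or $a\to c$, and *closed* otherwise. Put

$$(\varepsilon_{ac},\iota_{ac})=(-1,1)\ \text{ for open cells},\qquad(\varepsilon_{ac},\iota_{ac})=(1,0)\ \text{ for closed cells}.$$

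A closed cell $(a,c)$ is *null* in either of two cases:

1. $c$ has no latent parent;
2. $c$ has a latent parent $U$, $a\notin pa(U)$, and $(a,c')$ is closed for every earlier child $c'$ of $U$.

All cells with $a>c$ are null. A *gap* is a pair $g=(c,c')$ of consecutive children of a latent node.

**Definition 3** (*Segment*) For a row $a$ and a latent node $U$, list in order the non-null cells $(a,c)$ with $c$ a child of $U$. The *stops* are the closed cells in this list, together with its first cell if $a\notin pa(U)$. A segment is the part of the list from one stop to the next, both included.

Two consecutive cells of a segment form a *link*, which lies over a gap. The link is *even* if its two cells have the same sign $\varepsilon$, and *odd* otherwise. Form a multigraph by joining the two nodes of each gap $g$ by two parallel edges, $A_g$ and $B_g$. An even link over $g$ *uses* $A_g$, and an odd link uses $B_g$.

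**Definition 4** (*Active segment*) A set of segments is *free* if one link can be chosen from each so that the edges used are distinct and form a multigraph with at most one cycle in each connected component. Let $\rho$ be the largest size of a free set. A segment is active if some free set of size $\rho$ omits it.

This is an independent transversal problem in the sense of Rado (1942), so $\rho$ and the active segments can be found in polynomial time by matroid intersection (Edmonds 1979). Each segment will give one equation between $b$ and the loadings of a latent variable. Only the active ones constrain $b$.

A *string* is a maximal chain of active segments, each ending at the cell where the next begins. Its cells other than the first and the last are *interior*. The last cell is always closed. Links of active segments are called active.

A *run* is a maximal sequence of two or more nodes in which consecutive nodes form a gap with an active link. A gap is *double* if it has both an even and an odd active link. A node is *tied* if its run has a double gap somewhere before it and another somewhere after it, counting the two gaps that contain it. All other nodes are *untied*.

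Let $p$ assign a complex number to each active link. Write $p^-_{ac}$ and $p^+_{ac}$ for its values on the links entering and leaving the cell $(a,c)$, with value zero if there is no such active link. Define the linear forms

$$q_{ac}=p^-_{ac}-p^+_{ac},\qquad I_c=\sum_a\varepsilon_{ac}p^-_{ac},\qquad O_c=\sum_a\varepsilon_{ac}p^+_{ac}.$$

**Definition 5** (*Signature*) The signature of the ordered graph consists of:

1. its null cells;
2. its strings, as sets of cells;
3. the *flow space* $P=\{p: I_c=O_c=0\text{ for every untied }c\}$;
4. for each node $c$, the set $L_c$ of linear forms on $P$ that contains $q_{ac}$ for each open interior cell $(a,c)$, and also $(I_c-O_c)/2$ if $c$ is tied.

## 5 A general rule for equivalence

**Theorem 1** (Equivalence under a common ordering) *Let $G$ and $G'$ be singly confounded DAGs with the same observable nodes and a common compatible ordering. Then $G$ and $G'$ are equivalent if and only if they have the same signature. This can be checked in deterministic polynomial time. If $G$ has $z$ null cells and $s$ segments, its model has dimension*

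$$n^2-z-s+\rho. \tag{5.1}$$

*Proof* See Appendices A and B. □

The two graphs need not have the same number of latent nodes, and their latent nodes need not have the same neighbors.

*Example 1* Take the ordering $Z_1,Z_2,X_1,\dots,X_4$, and let $U$ have children $X_1,\dots,X_4$. The table shows the cells in these four columns, with ∘ for open, • for closed and 0 for null. All other forward arrows among observable nodes are present.

| | $G$, with $pa(U)=\{Z_1\}$ | $G'$, with $pa(U)=\{Z_2\}$ |
|---|---|---|
| Row $Z_1$ | • • • ∘ | ∘ ∘ • ∘ |
| Row $Z_2$ | ∘ ∘ ∘ • | • • ∘ • |
| Row $X_3$ | 0 0 ∘ • | 0 0 ∘ • |

Each graph has four segments, all active, and no double gap. In both, the three strings cover $X_1$ to $X_3$, $X_1$ to $X_4$, and $X_3$ to $X_4$. In both, a flow has values $(p_1,p_1)$, $(p_2,p_2)$ and $(p_3,-p_3)$ over the three gaps, with $L_{X_2}=\{p_1-p_2\}$ and $L_{X_3}=\{p_2-p_3\}$. The graphs are therefore equivalent, although they disagree on which of $Z_1,Z_2$ acts directly on $X_1$ and $X_2$.

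*Example 2* Let $Z_1,Z_2,Z_3$ precede the three children $X_1,X_2,X_3$ of a latent source. Let each $Z_i$ have the row ∘ ∘ •, with all other forward arrows present. Flows sum to zero over each gap, and $L_{X_2}=\{q_1,q_2,q_3\}$, where $q_i=q_{Z_iX_2}$. Deleting $Z_3\to X_2$ makes $X_2$ tied and replaces $q_3$ by $(-q_1-q_2+q_3)/2$. This is the same form on $P$, so the deletion adds no equality constraint.

## 6 Models with different orderings

Let $H$ be any linear structural equation model for the same observable variables, with free error variances and with each coefficient and error covariance either free or zero. It may have arbitrary latent variables, correlated errors and feedback.

**Theorem 2** (Equivalence without a common ordering) *Given a singly confounded DAG $G$, a model $H$ as above and $\delta>0$, a randomized algorithm decides whether $G$ and $H$ are equivalent, with error probability at most $\delta$, in time polynomial in their sizes and $\log(1/\delta)$.*

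The algorithm fixes an ordering compatible with $G$. Cells, links and runs refer to $G$, and random numbers are uniform on $\{1,\dots,R\}$ for a large $R$. It rejects whenever a division by zero occurs.

1. Draw the parameters of $H$. Compute $K=\Sigma^{-1}$ and its Jacobian. Reject unless the rank of the Jacobian equals (5.1).

2. Draw a random combination $\Gamma$ of a basis of the symmetric matrices with $\operatorname{tr}(\Gamma\,dK)=0$. Compute $b$ and $w=\Gamma b$. For each active link, let $p$ be the sum of $w_{ac}b_{ac}$ along its string, from the second cell of the link to the end. Reject unless $b$ vanishes on null cells, $b\ne0$ on string cells, $p\ne0$ on active links and $q\ne0$ on open string cells.

3. For each active link, in row $a$ over $g=(c,c')$, compute
$$\left[\frac{b_{ac'}}{b_{ac}}\Big(\frac{q_{ac}}{p}\Big)^{\iota_{ac}}\Big(\frac{q_{ac'}}{p}\Big)^{-\iota_{ac'}}\right]^{\varepsilon_{ac'}}. \tag{6.1}$$
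Reject unless, over each gap, the even links give a common value, denoted $A_g$, and the odd links give a common value, denoted $B_g$.

4. For each pair of successive double gaps $g=(c_0,c_1)$ and $g'=(c_j,c_{j+1})$ of a run, put $S_{c_1}^2=A_gB_g$. Move along the run using $T_c^2=S_c^2/(1-S_c^2)$ at each node. Across each intermediate gap $(c,c')$, use $S_{c'}^2=A^2T_c^2$ or $S_{c'}^2=B^2/T_c^2$, according to the value available there. Reject unless $T_{c_j}^2=B_{g'}/A_{g'}$.

If no step rejects, the models are declared equivalent.

*Proof* See Appendix C. □

## 7 The confounding problem revisited

In this section, equivalent graphs are singly confounded and share the given ordering. Theorem 1 shows that they agree on many assumptions that concern the latent variables.

**Corollary 1** *Let $G'$ be equivalent to $G$. The nodes of each run of $G$ are consecutive children of one latent node of $G'$. Let $(a,c)$ be a closed string cell of $G$, with $c$ not the first node of its run. If the cell is not interior, or if $q_{ac}\notin L_c$, then $a\to c$ is absent from $G'$.*

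*Proof* The strings determine the runs. Last cells are always closed. A first cell $(a,c)$ is open exactly when the cell of row $a$ at the preceding node of the run is null. An interior cell that is open in $G'$ has $q_{ac}\in L'_c=L_c$. □

Consider first the two designs of Stanghellini and Pakpahan (2015, Theorem 3), with $U$ a parent of $Z,X,W,Y$. One lacks only the edges $ZW$, $XW$, $ZY$, and the other only $ZX$, $ZW$, $ZY$. Each has three segments, none active, and no null cell above the diagonal. Both are equivalent to the saturated model, so no equality constraint can choose between their formulas.

Additional instruments do not settle the IV formula either. Let mutually adjacent $Z_1,\dots,Z_k$ point to $X$, with $X\to Y$ and $X\leftarrow U\to Y$. Redirecting all the arrows $Z_i\to X$ to $U$ leaves the signature unchanged, but turns the IV ratio into $\alpha_{yx}+\alpha_{yu}/\alpha_{xu}$. Ambiguities of this kind are known; see Silva and Shimizu (2017).

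Additional proxies behave differently.

**Corollary 2** *Take the ordering $Z_1,Z_2,X,W_1,W_2,Y$. Let $G$ have a latent parent of all six nodes, and all forward arrows except $Z_i\to W_j$, $X\to W_j$ and $Z_i\to Y$. In every graph equivalent to $G$, the direct effect of $X$ on $Y$ is*

$$\alpha_{yx}=\beta_{yx}-\frac{\beta_{w_2x}\,\beta_{yz_1}}{\beta_{w_2z_1}} \tag{7.1}$$

*whenever the denominator is non-zero.*

*Proof* The three segments ending at $W_1$ are inactive. The active ones are the three links over $(W_1,W_2)$ and the two over $(W_2,Y)$. The only run is $W_1,W_2,Y$, and every $L_c$ is empty. By Corollary 1, in an equivalent graph $W_2$ and $Y$ are consecutive children of a latent node, and the cells $(Z_1,W_2)$, $(X,W_2)$ and $(Z_1,Y)$ are closed.

Apply recursion (A.3) of Appendix A to that graph. At $W_2$, it makes the values $h^+$ in rows $Z_1$ and $X$ proportional to $b_{z_1w_2}$ and $b_{xw_2}$. At $Y$, it then gives

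$$C_yd_{xy}=b_{xy}-b_{xw_2}b_{z_1y}/b_{z_1w_2},\qquad C_yd_{yy}=b_{yy}.$$

Since $\alpha_{yx}=-d_{xy}/d_{yy}$, (7.1) follows. □

Formula (7.1) is the proxy formula of Kuroki and Pearl (2014), with $Z_2$ and $W_1$ as covariates. What is new is its validity throughout the equivalence class. Kummerfeld et al. (2024) validate proxies by vanishing tetrads within a more restricted family of graphs.

## 8 Conclusions

For Gaussian DAGs with one latent variable, and for singly confounded DAGs in general, equivalence can be decided efficiently whether or not the parameters are identified. Under a common ordering, the signature is a complete invariant, and it exhibits exclusion restrictions shared by all equivalent graphs.

Three questions remain open. Without a common ordering, our test is complete but randomized, and we have no graphical rule. We have not studied inequality constraints, which may separate some equivalent models. Finally, the method does not compare two graphs that both have latent nodes which are adjacent or share children.

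## Appendix A: The equations of the model and proof of (5.1)

Let $V(G)\subseteq\mathbb C^{n\times n}$ be the Zariski closure of the matrices $b$ of the model. To each child $c$ of a latent node, attach a pair $(S_c,T_c)$ of non-zero complex numbers, and write $\theta$ for the collection of pairs. Let $\Theta_0$ be the set of $\theta$ for which every pair lies on the smooth irreducible curve $S^{-2}-T^{-2}=1$. For a gap $g=(c,c')$, give its two edges the values

$$A_g=S_{c'}/T_c,\qquad B_g=S_{c'}T_c.$$

For a segment with cells $(a,c_0),\dots,(a,c_j)$, put $\phi_0=1$ and, writing $(c,c')=(c_{i-1},c_i)$,

$$\phi_i/\phi_{i-1}=-\varepsilon_{ac}\,T_c^{\varepsilon_{ac}}S_{c'}^{-\varepsilon_{ac'}}. \tag{A.1}$$

Up to sign and inversion, this is the value of the edge used by the link. The *equation of the segment* is

$$\sum_{i=0}^j\phi_i\,b_{ac_i}=0. \tag{A.2}$$

**Lemma 1** *$V(G)$ is the closure of the set of $b$ that vanish on null cells and, for some $\theta\in\Theta_0$, satisfy the equations of all segments.*

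*Proof* We use the square-root form of the Kalman filter. Rotations of this kind also appear in Ghassami et al. (2020).

Write each standardized error $\bar e_v$ as a linear form in the variables, and let $d_{ac}$ be the coefficient of $X_a$ in $\bar e_c$. For each latent $U$, start with $N=\bar e_U$ and visit its children in order. At the child $c$, replace the pair $(N,\bar e_c)$ by

$$\eta_c=S_cN+C_c\bar e_c,\qquad N^{\rm new}=C_cN-S_c\bar e_c.$$

Here $S_c$ and $C_c$ are the sine and cosine of the angle in $(-\pi/2,\pi/2)$ that removes $U$ from $\eta_c$. The coefficient of $U$ in $N$ is divided by $C_c$ and stays positive. Hence the angle exists, and it takes every value as $\alpha_{cU}$ varies. Put $\eta_c=\bar e_c$ if $c$ has no latent parent.

These transformations are orthogonal, so the $\eta_c$ are uncorrelated with unit variance. Each $\eta_c$ involves only $X_1,\dots,X_c$, with a positive coefficient on $X_c$. Therefore $\eta_c=\sum_ab_{ac}X_a$. If $h^-$ and $h^+$ are the coefficients of $X_a$ in $N$ before and after step $c$, then

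$$b_{ac}=S_ch^-+C_cd_{ac},\qquad h^+=C_ch^--S_cd_{ac}. \tag{A.3}$$

The angles, the $d_{ac}$ of open cells and the initial values of $h$ for $a\in pa(U)$ vary in a real open set. The other $d_{ac}$ and initial values are zero. The closure is unchanged if we take complex values with $S_c^2+C_c^2=1$ and $S_cC_c\neq0$. With $T_c=S_c/C_c$, this means $\theta\in\Theta_0$.

Fix $\theta$, a row $a$ and a latent node $U$. Dropping subscripts, (A.3) reads

$$Cd=b-Sh^-,\qquad Ch^+=h^--Sb.$$

So the row of $b$ and the initial $h$ determine $d$, and we must decide when $d$ vanishes on closed cells. At any cell, $d=0$ is equivalent to $h^-=b/S$, and it gives $h^+=b/T$.

If $a\notin pa(U)$, then $d$ vanishes on the null cells exactly when $b$ does, and then $h^+=-Tb$ at the first stop. If $a\in pa(U)$, a unique initial value makes $d$ vanish at the first stop, if there is one.

Now take a segment, and suppose the required conditions hold up to and including its first cell. Let $h_i$ be the value of $h$ on its $i$th link, and put $k_i=\phi_iS_{c_i}^{\varepsilon_{ac_i}}$. By (A.1), $k_1h_1=-b_{ac_0}$, and $k_{i+1}=C_{c_i}k_i$ for $0<i<j$. For these $i$, it follows that $\phi_ib_{ac_i}=k_ih_i-k_{i+1}h_{i+1}$. The left side of (A.2) therefore telescopes to $k_j(b_{ac_j}/S_{c_j}-h_j)$, which vanishes exactly when $d_{ac_j}=0$. Induction along the row completes the proof. □

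Two consequences will be used.

First, each segment's last cell occurs in no earlier segment. For every $\theta$, the equations are therefore linearly independent, and they have a solution that is non-zero on all non-null cells. The pairs $(\theta,b)$ of Lemma 1 form a vector bundle $\mathcal I_0$ over $\Theta_0$, and $V(G)$ is irreducible. The null cells are exactly those on which $b$ vanishes identically.

Second, $V(G)$ is invariant under changing the sign of a column $c$, as one sees by changing the signs of $S_c$ and $T_c$. Invertible upper triangular matrices with the same $bb^T$ differ only by column signs. Hence the model has dimension $\dim V(G)$, and graphs with a common ordering are equivalent exactly when $V(G)=V(G')$.

For a segment $e$, put $u_{e,i}=\sum_{l\ge i}\phi_lb_{ac_l}$ for $1\le i\le j$. These are linear coordinates on the solutions of (A.2). Let $\phi_e$ be the matrix with entries $\phi_i$ on the cells of $e$ and zeros elsewhere. Differentiating (A.2) shows that a matrix $w$ annihilates the image in $b$-space of the tangent space at $(\theta,b)$ exactly when there are multipliers $t_e$ with

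$$w=\sum_et_e\phi_e\ \text{ on non-null cells},\qquad \sum_et_ev_e=0, \tag{A.4}$$

where $v_e=\sum_iu_{e,i}\,d\log(\phi_i/\phi_{i-1})$ is a cotangent vector at $\theta$. At a generic point, this image is the tangent space of $V(G)$.

**Lemma 2** *At a generic point of $\mathcal I_0$, a set of the $v_e$ is linearly independent exactly when its segments form a free set. The $v_e$ of active segments span a space of dimension $m+m'$, where $m$ is the number of gaps in runs and $m'$ is the number of runs with a double gap.*

*Proof* Put $\tau_c=d\log T_c$. On $\Theta_0$ we have $d\log S_c=C_c^2\tau_c$, so

$$d\log A_g=C_{c'}^2\tau_{c'}-\tau_c,\qquad d\log B_g=C_{c'}^2\tau_{c'}+\tau_c.$$

Along $j$ consecutive gaps, one edge per gap gives $j$ independent forms. Adding a parallel edge gives the span of all $j+1$ forms $\tau_c$. Thus a set of edges has independent forms exactly when each of its components has at most one cycle.

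For fixed $\theta$, the vectors $(u_{e,i})_i$ can be chosen generically and independently for the different segments, each up to a scalar. Indeed, we can rescale the segments successively along a row to match them at shared cells. The exterior product of a set of $v_e$ is multilinear in these vectors. It is therefore generically non-zero exactly when some choice of one link per segment gives independent forms. This proves the first claim.

An active $v_e$ lies in the span of the other active vectors. It is generic in the span of the forms of its links, so that whole span does too. Hence the active vectors span the forms of all edges used by active links. These have rank $m+m'$. □

The normal space of $V(G)$ thus has dimension $z+s-\rho$, which proves (5.1). Moreover, a generic solution of (A.4) has $t_e\ne0$ exactly for the active segments.

Let $\Theta\supseteq\Theta_0$ be obtained by imposing $S_c^{-2}-T_c^{-2}=1$ only at tied nodes. Let $\mathcal I$ be the vector bundle of pairs $(\theta,b)$ such that $\theta\in\Theta$, $b$ vanishes on null cells, and the equations of the *active* segments hold.

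**Lemma 3** *The projection of $\mathcal I$ to $b$-space has closure $V(G)$.*

*Proof* This closure is irreducible and contains $V(G)$, so it suffices to bound its dimension. The active equations depend on $\theta$ only through the values of the edges used by active links.

A run with no double gap has one such value per gap. In any other run, suppose there are $j$ gaps from the first double gap to the last, inclusive. Their values depend on $j-1$ tied nodes and two further numbers, and each remaining gap has one value. Altogether, the values vary in a set of dimension at most $m+m'$.

If there are $s_1$ active segments, the closure therefore has dimension at most $n^2-z-s_1+m+m'$. Inactive segments belong to every free set of size $\rho$, so Lemma 2 gives $\rho=m+m'+s-s_1$. The bound equals (5.1). □

## Appendix B: Proof of Theorem 1

Each equation defining $P$ involves one gap, so $P=\bigoplus_gP_g$. For a linear form $\ell$ on $P$, write $\ell_g$ for its component on $P_g$.

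If $c$ is tied, $O_c$ is not zero on $P$. Indeed, the only possible equation on the next gap $(c,c')$ is $I_{c'}=0$. It is imposed only if $c'$ is untied. The gap is then double, so $O_c$ is not a multiple of $I_{c'}$. By symmetry, $I_c$ is not zero on $P$.

The *conormal variety* of $V(G)$ is the closure of the pairs $(b,w)$ in which $b$ is a smooth point and $w$ annihilates its tangent space. It is irreducible and depends only on $V(G)$.

The key relation concerns an active link in row $a$ over $(c,c')$, with value $p$:

$$\frac{b_{ac'}}{b_{ac}}=S_{c'}^{\varepsilon_{ac'}}\,T_c^{-\varepsilon_{ac}}\Big(\frac{q_{ac'}}p\Big)^{\iota_{ac'}}\Big(\frac{q_{ac}}p\Big)^{-\iota_{ac}}. \tag{B.1}$$

Call $(\theta,p)$ a *certificate* for $b$ if:

- $\theta\in\Theta$;
- $b$ vanishes on null cells and is non-zero on string cells;
- $p\ne0$ on active links and $q\ne0$ on open string cells;
- (B.1) holds on every active link.

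**Lemma 4**

(a) *A matrix with a certificate lies in $V(G)$.*

(b) *At a generic point $(b,w)$ of the conormal variety, $b$ has a certificate with $p\in P$, with $w_{ac}b_{ac}=q_{ac}$ for all cells, and with*

$$S_c^2=\frac{I_c-O_c}{I_c},\qquad T_c^2=\frac{I_c-O_c}{O_c}\qquad\text{at tied nodes}. \tag{B.2}$$

*The flows so obtained are dense in $P$.*

(c) *No coordinate of $p$ vanishes identically on $P$. Each form in $L_c$ has non-zero components on exactly the two gaps containing $c$. No two of the forms listed for $L_c$ are proportional.*

*Proof* (a) Let $p_1,\dots,p_j$ be the values on the links of an active segment $e$, and put $p_0=p_{j+1}=0$. By (A.1), the relations (B.1) along $e$ say exactly that, for some $t_e\ne0$,

$$t_e\phi_ib_{ac_i}=p_i-p_{i+1}\qquad(0\le i\le j). \tag{B.3}$$

Summing gives (A.2), and Lemma 3 applies.

(b) Apply (A.4) to $\mathcal I$, and put $p_i=t_eu_{e,i}$ on the links of $e$. Then (B.3) holds, and so $w_{ac}b_{ac}=q_{ac}$ for all cells. By (A.1), the second condition in (A.4) becomes

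$$\sum_c\big(O_c\,d\log T_c-I_c\,d\log S_c\big)=0.$$

On $\Theta$, this says that

$$p\in P,\qquad O_c=(S_c^2/T_c^2)\,I_c\quad\text{at tied nodes}. \tag{B.4}$$

The equations at tied nodes are linearly independent on $P$ for every $\theta$, because each has a non-zero component on a gap that the earlier ones do not involve. So the solutions $(\theta,p)$ of (B.4) form an irreducible vector bundle $E$ over $\Theta$. For generic $p\in P$, (B.4) is equivalent to (B.2) and can be solved for $\theta$. Hence $E$ projects densely to $P$.

Among the triples $(\theta,b,t)$ with $(\theta,b)\in\mathcal I$ that satisfy (B.4), consider two open subsets.

- In $\mathcal N$, the point $b$ is smooth on $V(G)$, and the tangent space of $\mathcal I$ maps onto that of $V(G)$. This set is a vector bundle over an open part of $\mathcal I$, and it maps densely to the conormal variety.
- In $\mathcal N'$, the matrix $b$ is non-zero on string cells and $p$ is non-zero on active links. By (B.3), such a triple is specified by a point of an open part of $E$, a non-zero value of $b$ at the first cell of each string, and arbitrary values on the non-null cells outside strings.

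Both sets are irreducible. They intersect: take a generic point of $\mathcal I_0$, with a normal vector whose active multipliers are all non-zero. Their intersection is therefore dense in both, and (b) follows.

(c) The first assertion follows from (b). The second follows from the first and from the remark on $I_c$ and $O_c$ above.

For the third, proportional forms have the same ratio of outgoing to incoming component. On $\mathcal N$, this ratio for an open interior cell is $-u_{e,i+1}/u_{e,i}$. It varies with the cell's own row of $b$ while $\theta$ and the other rows are fixed. For $(I_c-O_c)/2$, the ratio is $-S_c^2/T_c^2$, which depends only on $\theta$. So no two of these ratios coincide identically. □

We now eliminate $\theta$. Fix a gap $g=(c,c')$ of a run, and let $r$ be the vector of ratios $r_a=b_{ac'}/b_{ac}$ over its active links. Let $\Lambda_g$ be the lattice of integer vectors in $P_g$ with even coordinate sum. It spans $P_g$.

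For $\xi\in\Lambda_g$, multiply the relations (B.1) with exponents $\xi_a$. The factor involving $\theta$ is $S_{c'}^{I_{c'}(\xi)}T_c^{-O_c(\xi)}$. Each exponent is zero at an untied node and even at a tied node. Hence (B.2) gives

$$\prod_ar_a^{\xi_a}=(-1)^{\pi(\xi)}\prod_{\ell\in L_{c'}}\left(\frac{\ell(p)}{\ell_g(p)}\right)^{\ell(\xi)}\prod_{\ell\in L_c}\left(-\frac{\ell(p)}{\ell_g(p)}\right)^{\ell(\xi)}. \tag{B.5}$$

Here $\pi(\xi)$ is the sum of $\xi_a$ over the rows in which $(a,c)$ is an open first cell of a string. At such a cell, $q_{ac}/p=-1$.

**Necessity.** Suppose $V(G)=V(G')$. We have seen that the null cells agree.

By Lemma 4, the closure of the arrays $(w_{ac}b_{ac})$ over the conormal variety is $\{q(p):p\in P\}$. The sum of $q_{ac}$ over a set of cells in one row is a signed sum of the values on those links that have exactly one cell in the set. These links lie over distinct gaps, so the sum vanishes on $P$ only if there are none. Consequently, the string cells are those with $q_{ac}\not\equiv0$. The strings are the minimal non-empty sets of such cells in a row whose sum vanishes identically. So the strings agree. Partial sums of $q$ recover $p$, and so the flow spaces agree.

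The right sides of (B.5) for $G$ and $G'$ are now the same rational function on $P$. Take $\ell\in L_{c'}$. By Lemma 4(c), no other linear factor in the expression for $G$ is proportional to $\ell$. The function therefore has order $\ell(\xi)$ along the hyperplane $\ell=0$, and this order is non-zero for some $\xi$.

In the expression for $G'$, only the members of $L'_{c'}$ have a component on the gap after $c'$. So some $\ell'\in L'_{c'}$ is proportional to $\ell$, and $\ell'(\xi)=\ell(\xi)$. Thus $\ell'=\ell$. By symmetry, $L_{c'}=L'_{c'}$. The sets attached to all remaining nodes are empty.

**Sufficiency.** Suppose the signatures agree. We first check that $\pi$ is the same for both graphs. If $c$ is not the first node of its run, a first cell $(a,c)$ is open exactly when the preceding cell of its row in the run is null. If $c$ is the first node, all its string cells are first cells and $O_c(\xi)=0$, so $\pi(\xi)=\frac12\sum_a\xi_a$. Thus the two graphs have the same right side in (B.5).

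Take a generic conormal point $(b,w)$ of $V(G)$, with flow $p$. For $G'$, choose $S_c,T_c$ satisfying (B.2) at its tied nodes, and equal to 1 elsewhere. This is a point of its parameter set $\Theta'$. Over each gap of a run, let $r^\circ$ be the vector given by the right side of (B.1) for $G'$. By (B.5),

$$\prod_a(r_a/r_a^\circ)^{\xi_a}=1\qquad\text{for all }\xi\in\Lambda_g.$$

Consider the vectors $(x^{\varepsilon'_{ac'}}y^{-\varepsilon'_{ac}})_a$, where $x$ and $y$ are non-zero, $x=\pm1$ if $c'$ is tied in $G'$, and $y=\pm1$ if $c$ is tied in $G'$. They form a closed subgroup of a complex torus. The monomials equal to 1 on it are exactly those with exponent in $\Lambda_g$. A closed subgroup of a torus is cut out by these monomial equations, so $r/r^\circ$ belongs to it.

Multiply $S_{c'}$ by the corresponding $x$, and $T_c$ by $y$. Different gaps modify different coordinates, and only signs change at tied nodes, so the point stays in $\Theta'$. We obtain a certificate for $b$ with respect to $G'$. Lemma 4(a) gives $V(G)\subseteq V(G')$, and the reverse inclusion follows by symmetry.

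Finally, there are at most $n^2$ links. Computing and comparing the signatures requires only matroid intersection and rational linear algebra of polynomial size. □

## Appendix C: Proof of Theorem 2

First treat the random inputs as generic.

Suppose the models are equivalent. Step 1 passes by (5.1). The pairs $(K,\Gamma)$ are dense in the conormal variety of the common closure, written in terms of $K$. The map $b\mapsto bb^T$ is a local isomorphism at invertible upper triangular matrices, and

$$\operatorname{tr}(\Gamma\,dK)=2\sum_{a\le c}(\Gamma b)_{ac}\,db_{ac}.$$

Thus $(b,w)$ is a generic conormal point of $V(G)$, apart from entries of $w$ below the diagonal, which are not used. By Lemma 4(b), Step 2 computes the flow of a certificate and passes. By (B.1), expression (6.1) equals $S_{c'}/T_c$ on even links and $S_{c'}T_c$ on odd links, so Step 3 passes. The nodes $c_1,\dots,c_j$ of Step 4 are tied, so that step passes too.

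Conversely, suppose all steps pass. Over each gap $g=(c,c')$ of a run, choose $T_c$ as follows:

- on a double gap, take a square root of $B_g/A_g$;
- between two successive double gaps, take a square root of the value found in Step 4;
- on any other gap, take 1.

Put $S_{c'}=A_gT_c$ or $S_{c'}=B_g/T_c$, according to the value available. The two expressions agree on a double gap. Set all unused coordinates to 1.

Step 4 guarantees $S_c^{-2}-T_c^{-2}=1$ at every tied node, and Step 3 gives (B.1). So $b$ has a certificate and lies in $V(G)$. The closure of the model $H$ is therefore contained in that of $G$. Both are irreducible, and their dimensions agree by Step 1, so they are equal.

It remains to bound the cost and the error. Square roots need not be computed. The quantities $\sigma_c^2$, $\sigma_cb_{ac}$ and $\sigma_cw_{ac}$ are rational in the inputs. Hence so are $p$, $q$ and the product of (6.1) with $\sigma_c\sigma_{c'}$. Step 4 uses only squares, products and ratios of values over a single gap, and these are rational as well.

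The computation has a fixed number of stages, each forming determinants, sums or products of polynomial size. In particular, the recursion in Step 4 is a product of $O(n)$ matrices of order two. It makes polynomially many zero tests, on rational functions of polynomially bounded degree, and uses numbers whose length is polynomial in the input size and $\log R$.

A non-zero polynomial of degree $D$ vanishes at a uniform point with coordinates in $\{1,\dots,R\}$ with probability at most $D/R$ (Schwartz 1980). Taking $R$ to be a suitable polynomial in the input size, divided by $\delta$, all tests have their generic outcome with probability at least $1-\delta$. □
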